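# The Complexity of Finding Stationary Points with Continuous Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many points an algorithm must return so that one of them has gradient norm below $\epsilon$, if each point depends continuously on the objective. Without continuity, $O(\Delta\epsilon^{-(p+1)/p})$ iterations suffice when the $p$-th derivative is Lipschitz and the initial suboptimality is $\Delta$. We prove that for $p\ge3$ no continuous algorithm attains this rate, even if it is given the entire function. When the first $p\ge 2$ derivatives are all Lipschitz, the optimal number of points is $\Theta(\Delta\epsilon^{-3/2})$ once $\Delta$ is quasi-polynomially large in $1/\epsilon$, and it is $\Omega(\Delta\epsilon^{-4/3})$ for every $\Delta$. When only the $p$-th derivative is Lipschitz, a dimension-free number of points suffices for $p=2,3$, and no such number exists for $p\ge4$.

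## 1 Introduction

Many methods for nonconvex optimization never branch. In gradient descent, with or without momentum or clipping, every iterate is a continuous function of the gradients observed so far. Drori and Shamir [7, Thm. 1] discovered that this has a price. By the intermediate value theorem, a continuous deterministic algorithm satisfying a mild boundedness condition cannot guarantee a small gradient at a single output point, however long it runs. One remedy they point to is the criterion $\min_t\|\nabla f(x_t)\|$, under which the algorithm returns a list and is judged by its best entry.

This raises the question of whether, once lists are allowed, continuity costs anything at all. The natural test is high-order smoothness. For functions with an $L$-Lipschitz $p$-th derivative, Birgin et al. [4], extending Nesterov and Polyak [9], find an $\epsilon$-stationary point in

$$O\big(1+\Delta L^{1/p}\epsilon^{-(p+1)/p}\big)\tag{1}$$

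iterations in any dimension. Carmon et al. [5] proved that this many oracle queries are necessary. Each iteration approximately minimizes a nonconvex polynomial, and so may have to choose between distant candidates. One might hope to avoid the choice by smoothing it, by convexifying the polynomial in the spirit of [1], or by making additional queries.

We show that none of these can preserve (1) when $p\geq 3$. Our lower bounds allow unlimited queries and computation, and count only the returned points. The results are as follows.

- If the first $p\ge 2$ derivatives are $1$-Lipschitz, a continuous algorithm needs $\Omega(\Delta\epsilon^{-3/2})$ points whenever $\Delta\ge\exp(C\log^2(1/\epsilon))$ (Theorem 1). A matching upper bound needs only a Lipschitz Hessian (Theorem 4). So among guarantees that are linear in $\Delta$, as (1) is, smoothness beyond the Hessian does not improve the rate.
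- For the same class and every $\Delta$, at least $\Omega(\Delta\epsilon^{-4/3})$ points are needed (Theorem 2). This is polynomially worse than (1) for all $p\geq4$.
- Under the assumption used in (1) alone, the case $p=3$ admits a dimension-free bound, though not one of order (1). For $p\ge4$ there is no dimension-free bound at all (Theorem 3).

For fixed $\Delta$ and $p\ge3$, the first two results place the optimal exponent of $1/\epsilon$ in $[4/3,3/2]$. We do not determine it.

We end this section with related work. The closest result is the single-output theorem of [7]. Oracle lower bounds, including [5] and the recent sharp first-order bounds of Zhou [11], work by hiding information, and say nothing about an algorithm that knows $f$. The study of unavoidable branching goes back to Smale [10], and Hertling [8] treats it for arbitrary continuous operations. Applying a fixed-point theorem to an algorithm's output distribution is an idea used by Chase, Moran and Yehudayoff [6] for list replicability in learning. Our main contribution is the construction of the hard functions.

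## 2 Setting and Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced norm on tensors. The letters $C,c$ denote positive constants that depend only on $p$ and may change between occurrences.

Let $\mathcal F_p(L,\Delta)$ be the set of $f\in C^p(\mathbb R^d)$ such that $f(0)=0$, $\inf f\ge-\Delta$, and $\nabla^pf$ is $L$-Lipschitz. Let
$$\mathcal S_p(\Delta)=\bigcap_{q=1}^p\mathcal F_q(1,\Delta).$$
Both classes carry the topology of locally uniform convergence of all derivatives of order at most $p$.

A *continuous algorithm with $k$ outputs* on a class $\mathcal C$ is a tuple of continuous maps $y_1,\dots,y_k:\mathcal C\to\mathbb R^d$. We let $N_d(\mathcal C,\epsilon)$ be the least $k$ for which some such algorithm satisfies
$$\min_{i\le k}\|\nabla f(y_i(f))\|<\epsilon\qquad\text{for all }f\in\mathcal C,$$
and we set $N=\sup_dN_d$.

This covers any method that makes $T$ queries to derivatives of order at most $p$, choosing each iterate as a continuous function of the earlier answers. If one of its iterates is always $\epsilon$-stationary, then $T\ge N_d$. It also covers decision trees whose operations are continuous and defined everywhere. Evaluating all branches shows that such a tree must make at least $\log_2N_d$ comparisons on some path.

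Measures are finite, nonnegative and Borel, and carry the weak topology. We write $|w|$ for the total mass of $w$. A point $x$ is *$w$-heavy* if the closed ball of radius $1/4$ around $x$ has $w$-mass at least $1$.

## 3 Lower bounds when all derivatives are Lipschitz

Fix $p\ge2$. We first reduce the lower bounds to the construction of certain families of functions. We then state the main results and build the families.

### 3.1 A fixed-point reduction

The adversary would like to see the outputs and then choose a function with a large gradient at each of them. It can do so, provided that its choice is also continuous.

An *$(m,M,k)$-blocking family* assigns a smooth function $F_w:\mathbb R^d\to\mathbb R$ to each measure $w$ on $\mathbb R^d$ with $|w|\le k$, so that:

1. $w\mapsto F_w$ is continuous for locally uniform convergence.
2. $F_w(0)=0$ and $F_w\ge-C_*k$.
3. $\|\nabla^qF_w\|\le C_*M^{m-q}$ everywhere, for $2\le q\le p+1$.
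4. $\|\nabla F_w(x)\|\ge1$ at every $w$-heavy point $x$.

Here $C_*$ is a fixed, sufficiently large constant depending only on $p$.

**Lemma 1.** *Suppose that an $(m,M,k)$-blocking family exists on $\mathbb R^d$, and let $\ell>0$. If $\mathcal C\subset C^p(\mathbb R^d)$ contains*
$$\mathcal K=\bigcap_{q=1}^p\mathcal F_q\big(C_*\epsilon\ell^{-q}M^{m-1-q},\ C_*k\epsilon\ell\big),$$
*then $N_d(\mathcal C,\epsilon)>k$.*

*Proof.* The set $\mathcal K$ is closed and convex. The lower bound on $f$ and the Lipschitz gradient bound $\|\nabla f(0)\|$ uniformly on $\mathcal K$. Hence $\mathcal K$ is compact by the Arzelà–Ascoli theorem, and its topology coincides with locally uniform convergence.

Given continuous $y_1,\dots,y_k$, let $w(f)$ be the sum of unit masses at the points $y_i(f)/\ell$. Then
$$f\mapsto\epsilon\ell\,F_{w(f)}(\cdot/\ell)$$
maps $\mathcal K$ continuously into itself. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point $f$, each $y_i(f)/\ell$ is $w(f)$-heavy, so $\|\nabla f(y_i(f))\|\ge\epsilon$ for every $i$. ∎

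**Remark 1 (Randomized algorithms).** Suppose that an algorithm has one random output, whose law is weakly continuous in $f$. Take $w(f)$ to be $k$ times the law of the rescaled output. The same proof gives an $f$ on which every ball of radius $\ell/4$ centered at an $\epsilon$-stationary point receives probability less than $1/k$.

This continuity holds for *every* algorithm making a fixed number of queries whose answers all carry independent nondegenerate Gaussian noise. Indeed, given the random seed, the density of the transcript is pointwise continuous in $f$, and Scheffé's lemma applies. Our lower bounds therefore also limit how reliably an arbitrary stochastic method can return the same solution twice (see [2] for reproducibility in convex optimization).

### 3.2 Lower bounds on the number of outputs

**Theorem 1.** *For every $p\ge2$ there are $c,C>0$ such that, for all $\epsilon\le c$ and $\Delta\ge\exp(C\log^2(1/\epsilon))$,*
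$$N(\mathcal S_p(\Delta),\epsilon)\ge c\,\Delta\epsilon^{-3/2}.$$
*The bound holds in a dimension $d=O(\epsilon^{-1}\log(1/\epsilon))$.*

**Theorem 2.** *For every $p\ge2$ there is $c>0$ such that, for all $\epsilon\le c$ and all $\Delta>0$,*
$$N(\mathcal S_p(\Delta),\epsilon)\ge c\,\Delta\epsilon^{-4/3}.$$
*The bound holds in a dimension $d=O(\epsilon^{-2/3})$.*

The theorems rest on two propositions, in which $M$ is any sufficiently large integer.

**Proposition 1.** *For every integer $k\ge\exp(C\log^2M)$, there is a $(3,M,k)$-blocking family in dimension $O(M^2\log M)$.*

**Proposition 2.** *For every integer $k\ge1$, there is a $(4,M,k)$-blocking family in dimension $8M^2+1$.*

*Proof of Theorems 1 and 2.* Take $m=3$ for the first theorem and $m=4$ for the second, and set
$$M=\lfloor(C_*\epsilon)^{-1/(m-1)}\rfloor,\qquad \ell=1/M,\qquad k=\lfloor\Delta M/(C_*\epsilon)\rfloor.$$
All Lipschitz constants in Lemma 1 equal $C_*\epsilon M^{m-1}\le1$, and $C_*k\epsilon\ell\le\Delta$. Thus $\mathcal K\subset\mathcal S_p(\Delta)$. When $m=3$, the assumption on $\Delta$ makes $k$ large enough for Proposition 1. We obtain
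$$N\ge k+1\ge c\,\Delta\epsilon^{-m/(m-1)},$$
where the first inequality is trivial if $k=0$. ∎

**Remark 2 (Tightness).** Since $\mathcal S_p(\Delta)\subset\mathcal F_2(1,\Delta)$, Theorem 4 in Appendix B gives $N(\mathcal S_p(\Delta),\epsilon)\le1+\Delta\epsilon^{-3/2}$. So Theorem 1 is tight up to a constant.

### 3.3 Construction of the blocking families

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. For a measure $\mu$ on $\mathbb R$, define the staircase
$$\omega_j=\min\Big\{1,\int\chi(t-j)\,d\mu(t)\Big\},\qquad \varphi_\mu(t)=-\sum_{j\in\mathbb Z}\omega_j\big(1+\tanh(t-j)\big).$$
The function $\sum_j\chi(t-j)$ is continuous and at most $4$. Hence $\mu\mapsto(\omega_j)_j$ is continuous into $\ell^1$ by Scheffé's lemma, and
$$-8|\mu|\le\varphi_\mu\le0,\qquad|\varphi_\mu^{(q)}|\le C\quad(1\le q\le p+1).$$
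If $t$ is $\mu$-heavy, then an integer $j$ nearest to $t$ has $\omega_j=1$, so
$$\varphi_\mu'(t)\le-\operatorname{sech}^2(1/2)\le-3/4.\tag{2}$$

The staircase thus blocks each point at constant cost, but its high derivatives are not small. The next lemma realizes it as the critical value, over auxiliary variables $z$, of a function that is locally close to a polynomial of degree $m$.

**Lemma 2.** *Let $m\in\{3,4\}$, let $M$ be a sufficiently large integer, and let $n=8M^2$. Write $z=(u,v)\in\mathbb R^n\times\mathbb R^n$ if $m=3$, and $z=v\in\mathbb R^n$ if $m=4$. There are an absolute constant $\delta\in(0,1/2]$, a smooth $V(v)\ge0$ with $V(0)=0$, and smooth functions $G_\mu(t,z)$ depending continuously on $\mu$, with the following properties.*

1. *$\|\nabla^qG_\mu\|$ and $\|\nabla^qV\|$ are at most $CM^{m-q}$ for $1\le q\le p+1$.*
2. *If $t$ is $\mu$-heavy, then $\|\nabla G_\mu(t,z)\|\ge\delta$ for every $z$.*
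3. *If $m=4$, then $G_\mu\ge-8|\mu|$, and $G_\mu(0,z_\mu)\le0$ for some $z_\mu$ depending continuously on $\mu$.*
4. *If $m=3$, then $|G_\mu-V-\varphi_\mu|\le CM^2(M+\|u\|)$. Moreover, $\nabla_uG_\mu$ is a negative multiple of $u$ whenever $\|u\|\ge8M$.*

The proof is in Appendix A. For a measure $w$ on a space with a coordinate $t$, we write $G_w$ for the function associated with its $t$-marginal.

*Proof of Proposition 2.* With $m=4$ and $\mu$ the $t$-marginal of $w$, take
$$F_w(t,z)=\big(G_\mu(t,z+z_\mu)-G_\mu(0,z_\mu)\big)/\delta.$$
Items 1–3 of Lemma 2 give the four required properties. ∎

For $m=3$, the function $G_w$ is unbounded below in $u$. Simply truncating it would create flat valleys where the algorithm could place its outputs. Instead, in each coordinate of $u$ we center $G_w$ at a median of the outputs, as in a $k$-d tree [3], and we block the two resulting valleys recursively. Only the deeper of the two valleys contributes to the suboptimality. Each level of the recursion therefore halves the cost of the points that escape.

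*Proof of Proposition 1.* Use Lemma 2 with $m=3$, and put
$$K=\lceil\log_2M\rceil,\qquad W=k^{2/3},\qquad\gamma_j=8\cdot2^{K-j}.$$
The variables are $x=(t,v,u^1,\dots,u^K)$, with $v,u^j\in\mathbb R^n$. By the assumption on $k$, we have $W\ge16M$, and $k^{1/3}$ exceeds both $Cn^KM^3$ and $(nK)^2M^p$.

For $0\le j\le K$ and $|w|\le k$, we construct smooth functions $E^j_w(t,v,u^1,\dots,u^j)$, continuous in $w$, such that

- **(a)** $-(\gamma_j|w|+\Lambda_j)\le E_w^j\le0$, where $\Lambda_0=0$ and $\Lambda_j=n\Lambda_{j-1}+CM^3W$;
- **(b)** $\|\nabla(V+E_w^j)(x)\|\ge\delta$ at every $w$-heavy point $x$.

For $j=0$, let $\mu$ be the image of $w$ under $x\mapsto t/M$, and set $E_w^0=M\varphi_\mu(t/M)$. Then (a) holds because $\gamma_0\ge8M$, and (b) follows from (2). Also, $\|\nabla^qE^0_w\|\le CM^{1-q}$ for $1\le q\le p+1$.

Now let $j\ge1$, and write $u^j=u=(u_1,\dots,u_n)$.

**Splitting the measure.** Let $\beta_\pm(r)=(1-\chi(r))\mathbf 1\{\pm r>0\}$, so that $\beta_-+\chi+\beta_+=1$. Set $w_0=w$. For $i=1,\dots,n$ in turn, let $\theta_i$ solve
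$$\int(\beta_+-\beta_-)\Big(\frac{u_i-\theta_i}{W}\Big)\,dw_{i-1}=\tanh\theta_i,\tag{3}$$
and define
$$r_i=\frac{u_i-\theta_i}W,\qquad w_i=\chi(r_i)\,w_{i-1},\qquad w_i^\pm=\beta_\pm(r_i)\,w_{i-1}.$$
The left side of (3) is nonincreasing in $\theta_i$, from $|w_{i-1}|$ to $-|w_{i-1}|$. The right side increases strictly from $-1$ to $1$. So the solution exists and is unique, and $\theta_i,w_i,w_i^\pm$ are all continuous in $w$. Moreover, (3) gives
$$\max\{|w_i^+|,|w_i^-|\}\le\tfrac12\big(|w_i^+|+|w_i^-|+1\big).\tag{4}$$

**Defining the function.** Fix a smooth even $\zeta$, nondecreasing on $[0,\infty)$, with $\zeta=0$ on $[0,1/2]$, $\zeta'\ge1$ on $[3/4,9/4]$, and $\zeta=3$ on $[3,\infty)$. Let $\Omega_i=\{x:|r_1|,\dots,|r_i|\le2\}$, so that $\Omega_0$ is the whole space.

On $\Omega_n$ we have $\|u-\theta\|\le2\sqrt nW$. There, the error bound in item 4 of Lemma 2, evaluated at $u-\theta$, is at most $B=CM^3W$. Set
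$$X_n=G_{w_n}(t,u-\theta,v)-V(v)-B,\qquad R_n=8|w_n|+2B.$$
For $i=n,\dots,1$, set
$$X_{i-1}=\chi(r_i)X_i+\sum_\pm\beta_\pm(r_i)\big(E^{j-1}_{w_i^\pm}-R_i\big)-W\zeta(r_i),\tag{5}$$
$$R_{i-1}=R_i+\gamma_{j-1}\max\{|w_i^+|,|w_i^-|\}+\Lambda_{j-1}+3W.$$
Finally, let $E^j_w=X_0$. This function is smooth, and it depends continuously on $w$.

**Proof of (a).** Downward induction on $i$ gives
$$-R_i\le X_i\le0\quad\text{on }\Omega_i.\tag{6}$$
We have $\gamma_{j-1}=2\gamma_j$, $8\le\gamma_j\le16M$, and $|w|=|w_n|+\sum_i(|w_i^+|+|w_i^-|)$. Hence (4) yields
$$R_0\le\gamma_j|w|+2B+n(\gamma_j+\Lambda_{j-1}+3W)\le\gamma_j|w|+\Lambda_j.$$

**Proof of (b).** Since $W/2\ge8M$, item 4 of Lemma 2 gives
$$r_i\,\partial_{u_i}X_n\le0\qquad\text{whenever }|r_i|\ge1/2.\tag{7}$$
Let $x$ be $w$-heavy, and let $U$ be the closed ball of radius $1/4$ around it. On $U$, each $r_i$ differs from $r_i(x)$ by at most $1/4$.

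Suppose first that $|r_i(x)|\le3/4$ for all $i$. Then every $\chi(r_i)$ equals $1$ on $U$. So $x$ is $w_n$-heavy, and $X_0=X_n-W\sum_i\zeta(r_i)$ on $U$. Item 2 of Lemma 2 gives $\|\nabla(V+X_n)(x)\|\ge\delta$. By (7), subtracting $\zeta'(r_i)$ from $\partial_{u_i}X_n$ cannot reduce its absolute value, and (b) follows.

Otherwise, let $i$ be the first index with $|r_i(x)|>3/4$. The two signs are symmetric, so assume $r_i(x)>0$. On $U$ we have $w_{i-1}=w$ and
$$X_0=X_{i-1}-W\sum_{i'<i}\zeta(r_{i'}).$$
There are two cases.

*Case $r_i(x)<9/4$.* The functions $E^{j-1}$ do not depend on $u$, so at $x$,
$$\partial_{u_i}X_0=\chi(r_i)\,\partial_{u_i}X_i+\frac{\beta_+'(r_i)}W\big(E^{j-1}_{w_i^+}-R_i-X_i\big)-\zeta'(r_i).$$
The first term is nonpositive by (7), because $\partial_{u_i}X_i=\big(\prod_{i'>i}\chi(r_{i'})\big)\partial_{u_i}X_n$. The second term vanishes unless $x\in\Omega_i$, and there it is nonpositive by (6) and $E^{j-1}\le0$. Hence $\partial_{u_i}X_0\le-1$, which gives (b).

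*Case $r_i(x)\ge9/4$.* Now $\beta_+(r_i)=1$ on $U$. So $x$ is $w_i^+$-heavy, and on $U$ the difference $X_0-E^{j-1}_{w_i^+}$ depends only on $u$. The partial derivatives in the remaining variables give (b) by the induction hypothesis.

**Derivative bounds.** By the choice of $k$, we have $\Lambda_K\le Cn^KM^3W\le k$. Thus all $|E^j_w|$, all $R_i$, and all $|X_i|$ on $\Omega_i$ are at most $17Mk$.

The function $E_w^K$ is built from pieces of the form $X_n$ and $E^0$, whose $q$-th derivatives are at most $CM^{3-q}$, by operations (5) nested to depth at most $nK$. Each operation has the form $X=\sum_s\beta_s(r)Y_s-W\zeta(r)$, where the three functions $\beta_s$ form a partition of unity. By the Leibniz rule, at every point,
$$\|\nabla^qX\|\le\max_s\|\nabla^qY_s\|+C\sum_{l=1}^qW^{-l}\max_s\|\nabla^{q-l}Y_s\|+CW^{1-q}.$$
The maxima range over those $s$ with $r\in\operatorname{supp}\beta_s$, so $X_i$ enters only on $\Omega_i$.

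For $q=1$, each operation adds at most $C(Mk/W+1)$. All gradients are therefore at most $CnKMk^{1/3}$.

For $2\le q\le p+1$, assume inductively that all derivatives of orders $2,\dots,q-1$ are at most $CM$. Each operation then adds at most
$$C\Big(\frac{Mk}{W^2}+\frac{nKMk^{1/3}}W\Big)\le CnKMk^{-1/3}.$$
The total increase is at most $C(nK)^2Mk^{-1/3}\le CM^{1-p}$. So all $q$-th derivatives, including that of $E_w^K$, are at most $CM^{3-q}$.

To finish, (a) gives $-9k\le E_w^K\le0$. Hence $F_w=\big(V+E_w^K-E_w^K(0)\big)/\delta$ is a $(3,M,k)$-blocking family, in dimension $1+n(K+1)$. ∎

## 4 Lower bounds when one derivative is Lipschitz

We now consider $\mathcal F_p(L,\Delta)$, the class on which (1) is the optimal oracle complexity. For $p=2$, Theorem 4 shows that a continuous algorithm needs no more outputs than (1). This fails at $p=3$, and dimension-free guarantees disappear at $p=4$.

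**Theorem 3.** *Let $L,\Delta,\epsilon>0$.*

1. *Let $\kappa=\Delta L^{1/3}\epsilon^{-4/3}$. If $\kappa\ge C$, then*
$$\kappa\,e^{c\sqrt{\log\kappa}}\le N(\mathcal F_3(L,\Delta),\epsilon)\le C\kappa^{9/8}.$$
2. *If $p\ge4$, then $N(\mathcal F_p(L,\Delta),\epsilon)=\infty$.*

*Proof.* The upper bound in item 1 is part of Theorem 4. For the lower bound, take
$$M=\lfloor e^{c_0\sqrt{\log\kappa}}\rfloor,\qquad\ell=\Big(\frac{C_*\epsilon}{LM}\Big)^{1/3},\qquad k=\Big\lfloor\frac{\Delta}{C_*\epsilon\ell}\Big\rfloor=\lfloor C_*^{-4/3}\kappa M^{1/3}\rfloor.$$
For a small constant $c_0$ and large $\kappa$, Proposition 1 applies. With $m=p=3$, the set $\mathcal K$ of Lemma 1 lies in $\mathcal F_3(L,\Delta)$. So $N>k$, which gives the bound.

For item 2, fix any $k$ and put $\ell=\Delta/(C_*k\epsilon)$. Since $p\ge4$, we can choose $M$ so large that $C_*\epsilon\ell^{-p}M^{3-p}\le L$. Proposition 2 and Lemma 1 then give $N>k$. ∎

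## A Proof of Lemma 2

We use the classical expansion
$$\tanh\tau=\sum_{l\ge0}\frac{2\tau}{s_l^2+\tau^2},\qquad s_l=\pi\big(l+\tfrac12\big).$$
Let $P(\tau)$ be the sum of the first $M$ terms. We represent each of these terms as the critical value of a quadratic function, by the standard Schur complement formula. What remains varies only on the scale $M$.

**The quadratic blocks.** Fix a smooth $8$-periodic $\sigma$ with $\sigma(r)=r$ on $[-2,2]$. For $0\le i<8M$, define
$$\tau_i(t)=M\sigma\Big(\frac{t-i}M\Big),\qquad\alpha_i(t)=\sum_{j\equiv i\ (\mathrm{mod}\ 8M)}\sqrt{2\omega_j}\;\chi\Big(\frac{t-j}M\Big).$$
The summands have disjoint supports, and $\tau_i(t)=t-j$ on the support of the $j$-th summand. Also, $|\tau_i^{(q)}|\le CM^{1-q}$ and $|\alpha_i^{(q)}|\le CM^{-q}$. Here and below, $q\le p+1$.

There is one block of variables for each of the $n$ pairs $(i,l)$ with $0\le i<8M$ and $0\le l<M$. Abbreviate $s=s_l$, $\tau=\tau_i$, $\alpha=\alpha_i$ and $r^2=s^2+\tau^2$.

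- For $m=3$, the block has variables $(u_{il},v_{il})$, with $A_{il}=\begin{pmatrix}-s&\tau\\ \tau&s\end{pmatrix}$ and $b_{il}=\alpha\begin{pmatrix}1\\1\end{pmatrix}$.
- For $m=4$, the block has the variable $v_{il}$, with $A_{il}=r^2$ and $b_{il}=\alpha(s+\tau)/\sqrt s$.

Let $A(t)$ be the resulting block-diagonal matrix and $b(t)$ the resulting vector, and put $Q(t,z)=\frac12z^\top Az+b^\top z$. Both $\|A^{(q)}\|$ and $\|b^{(q)}\|$ are at most $CM^{m-2-q}$. Therefore
$$\|\nabla^qQ\|\le CM^{m-q}\qquad\text{when }\|z\|\le8M,\ q\ge0.\tag{8}$$

The critical point $z^*(t)=-A^{-1}b$ has blocks $-\alpha(\tau-s,\tau+s)/r^2$ for $m=3$, and $-\alpha(s+\tau)/(\sqrt s\,r^2)$ for $m=4$. Since $r\le CM$, each block has norm at most $C/r$ and derivative at most $C/r^2$. At a given $t$, only the indices $i$ with $t\in\operatorname{supp}\alpha_i$ contribute, and these have $\tau_i=t-j$ for distinct integers $j$. Hence
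$$\|z^*\|^2\le\sum_{l<M}\sum_{j\in\mathbb Z}\frac C{s_l^2+(t-j)^2}\le C\log M,\qquad\|(z^*)'\|^2\le\sum_{l<M}\sum_{j\in\mathbb Z}\frac C{(s_l^2+(t-j)^2)^2}\le C.\tag{9}$$
We take $M$ large enough that $\|z^*\|<M-1$.

**The remainder.** Define $S(t)=\varphi_\mu(t)+\frac12b^\top A^{-1}b$, so that
$$S+Q=\varphi_\mu+\tfrac12(z-z^*)^\top A(z-z^*).\tag{10}$$
Each block contributes $\alpha^2\tau/r^2$ to $\frac12b^\top A^{-1}b$, plus $\alpha^2/(2s)$ when $m=4$. Thus
$$S(t)=-\sum_j\omega_j\psi(t-j)+\mathbf 1\{m=4\}\sum_{i,l}\frac{\alpha_i(t)^2}{2s_l},$$
where
$$\psi(\tau)=1+\big(1-\chi(\tau/M)^2\big)\tanh\tau+\chi(\tau/M)^2\big(\tanh\tau-P(\tau)\big).$$

All terms of the expansion have the same sign, so $|P|\le1$ and $|\tanh-P|\le1$. The $l$-th term equals $2\operatorname{Re}(\tau+\mathrm is_l)^{-1}$. For $q\ge1$, it follows that
$$|(\tanh-P)^{(q)}|\le2\,q!\sum_{l\ge M}s_l^{-q-1}\le CM^{-q}.$$
The factor $1-\chi(\tau/M)^2$ vanishes for $|\tau|\le M$, and $|\tanh^{(q)}\tau|\le Ce^{-2|\tau|}$. Consequently $|\psi^{(q)}(\tau)|\le CM^{-q}e^{-|\tau|/M}$. The additional sum for $m=4$ has $q$-th derivative at most $CM^{1-q}\log M$. Summing over $j$, we obtain
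$$|S^{(q)}|\le CM^{2-q}\quad(q\ge1),\qquad|S-\varphi_\mu|\le CM^2.\tag{11}$$

**The function.** Fix a smooth convex $h$ with $h=0$ on $(-\infty,1]$ and $h'=1$ on $[2,\infty)$. Let $V(v)=\lambda M^mh(\|v\|/M)$, where $\lambda$ is an absolute constant chosen below. Define
$$G_\mu(t,z)=S(t)+\chi\Big(\frac{\|z\|}{4M}\Big)Q(t,z)+V(v)-V(u),$$
omitting $V(u)$ when $m=4$. It is continuous in $\mu$, because $(\omega_j)_j$ is continuous in $\ell^1$.

Outside the unit ball, the derivatives of the Euclidean norm are bounded independently of the dimension. So item 1 follows from (8) and (11). Item 4 follows from the same bounds, and from the vanishing of the cutoff when $\|u\|\ge8M$.

For the other two items, we claim that
$$\|\nabla_zG_\mu(t,z)\|\le1\quad\Longrightarrow\quad\|z-z^*(t)\|\le\|\nabla_zG_\mu(t,z)\|.\tag{12}$$

If $\|z\|\ge4M$, then $\|u\|\ge2M$ or $\|v\|\ge2M$, so the gradient of $V(v)-V(u)$ has norm at least $\lambda M^{m-1}$. By (8), the gradient of the term containing $Q$ is at most an absolute constant times $M^{m-1}$. For large $\lambda$, the premise of (12) therefore fails.

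If $\|z\|<4M$, let $e=z-z^*$, and let $J$ be the map that flips the signs of the $u$-coordinates. Each block contributes $s_l\|e_{il}\|^2$ (for $m=3$) or $r^2e_{il}^2$ (for $m=4$) to $\langle Ae,Je\rangle$. Thus $\langle Ae,Je\rangle\ge\|e\|^2$. The function $V$ is convex and attains its minimum at both $u^*$ and $v^*$, so
$$\langle\nabla_zG_\mu,Je\rangle=\langle Ae,Je\rangle+\langle\nabla V(v),v-v^*\rangle+\langle\nabla V(u),u-u^*\rangle\ge\|e\|^2.$$
The Cauchy–Schwarz inequality now proves (12).

**Item 2.** Suppose that $g=\nabla_zG_\mu(t,z)$ has $\|g\|\le1$. By (12), $\|z\|<M$, so $G_\mu$ agrees with (10) near $(t,z)$. Hence $g=Ae$ and
$$\partial_tG_\mu=\varphi_\mu'(t)-\langle(z^*)',g\rangle+\tfrac12e^\top A'e.$$
For $m=3$, we have $\|A'\|\le C$ and $\|e\|\le\|g\|$. For $m=4$, we have $|A_{il}'|\le Cr$ and $e_{il}=g_{il}/r^2$. In both cases $|e^\top A'e|\le C\|g\|^2$. Together with (9), this gives
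$$\partial_tG_\mu\le\varphi_\mu'(t)+C_1\|g\|$$
for an absolute constant $C_1$. Put $\delta=\min\{1/2,1/(4C_1)\}$. If $t$ is $\mu$-heavy and $\|g\|<\delta$, then (2) gives $\partial_tG_\mu\le-1/2$. So $\|\nabla G_\mu(t,z)\|\ge\delta$ for every $z$.

**Item 3.** For $m=4$, the function $G_\mu(t,\cdot)$ is coercive, and by (12) its only critical point is $z^*(t)$. Its minimum is therefore $\varphi_\mu(t)\in[-8|\mu|,0]$. Take $z_\mu=z^*(0)$. ∎

## B Upper Bounds for Continuous Algorithms

Both upper bounds come from sampling a normalized gradient flow at equally spaced times.

**Theorem 4.** *For all $L,\Delta,\epsilon>0$, with $\kappa=\Delta L^{1/3}\epsilon^{-4/3}$,*
$$N(\mathcal F_2(L,\Delta),\epsilon)\le1+\frac{3}{4\sqrt2}\cdot\frac{\Delta\sqrt L}{\epsilon^{3/2}},\qquad N(\mathcal F_3(L,\Delta),\epsilon)\le1+6\kappa^{3/4}+7\kappa^{9/8}.$$

*Proof.* For $\nu\in(0,\epsilon/2)$, consider
$$x'(s)=-\frac{\nabla f(x(s))}{\max\{\|\nabla f(x(s))\|,\nu\}},\qquad x(0)=0.$$
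The vector field is bounded and locally Lipschitz. So the solution exists for all $s\ge0$, and by Grönwall's inequality each $x(s)$ is continuous in $f$. The algorithm returns $x(s_i)$ for $s_i=(2i-1)\eta$, $i=1,\dots,k$, with $\eta$ chosen below.

The value $f(x(s))$ is nonincreasing. Write $g(s)=\|\nabla f(x(s))\|$, $e=\nabla f(x(s))/g$ and $H=\nabla^2f(x(s))$. On an interval where $g>\nu$, we have
$$x'=-e,\qquad(f\circ x)'=-g,\qquad g'=-e^\top He,\qquad e'=-\frac{He-(e^\top He)e}{g}.$$
Since $H$ is locally Lipschitz in $s$, so is $g'$, and almost everywhere
$$g''=\frac2g\big\|He-(e^\top He)e\big\|^2-e^\top H'e\ \ge\ -e^\top H'e.\tag{13}$$
We use this to show that each output with $g(s_i)\ge\epsilon$ forces a definite decrease of $f$ during $[s_i-\eta,s_i+\eta]$.

**Lipschitz Hessian.** Here (13) gives $g''\ge-L$. Take $\eta=\sqrt{2\epsilon/L}$. Let $I$ be the component of $\{g>\nu\}\cap[s_i-\eta,s_i+\eta]$ that contains $s_i$. On $I$, the function $g$ lies above the parabola
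$$\epsilon+g'(s_i)(s-s_i)-\tfrac L2(s-s_i)^2.$$
By concavity, this parabola is at most $\nu$ on the rest of $[s_i-\eta,s_i+\eta]$. The decrease of $f$ is therefore at least
$$\int_Ig\ \ge\ 2\epsilon\eta-\frac{L\eta^3}3-2\eta\nu\ =\ \frac{4\sqrt2}3\cdot\frac{\epsilon^{3/2}}{\sqrt L}-2\eta\nu.$$
If $k>3\Delta\sqrt L/(4\sqrt2\,\epsilon^{3/2})$ and $\nu$ is small enough, then $k$ such decreases exceed $\Delta$. So some output has gradient norm below $\epsilon$.

**Lipschitz third derivative.** Now (13) reads $g''\ge T$, where $T=\nabla^3f(x)[e,e,e]$. Along the flow $f(x)\le0$, so for every real $a$, Taylor's theorem gives
$$-\Delta\le f(x+ae)-f(x)\le ga-\frac{g'a^2}2+\frac{Ta^3}6+\frac{La^4}{24}.$$
Applying this to $\pm a$, we get
$$\Big|ga+\frac{Ta^3}6\Big|\le\Delta-\frac{g'a^2}2+\frac{La^4}{24}.$$
Let $r=(\Delta/L)^{1/4}$. Combining the cases $a=2r$ and $a=r$ eliminates $g$ and yields $|T|r^3\le4Lr^4-3g'r^2$. With $\rho=4Lr$, it follows that $g''\ge-\rho+3g'/r$, or equivalently
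$$\big(g'(s)\exp(-3s/r)\big)'\ge-\rho\exp(-3s/r).$$

Take $\eta=\min\{r/3,\sqrt{\epsilon/(3\rho)}\}$, and integrate this inequality from $s_i$, for as long as $g>\nu$.

- If $g'(s_i)\ge0$, then $g'(s)\ge-3\rho(s-s_i)$ for $s\in[s_i,s_i+\eta]$.
- If $g'(s_i)<0$, then $g'(s)\le\rho(s_i-s)$ for $s\in[s_i-\eta,s_i]$.

In either case $g\ge\epsilon-\frac32\rho\eta^2\ge\epsilon/2>\nu$, so by continuity the estimate holds on the whole half-interval. The decrease of $f$ there is at least $\epsilon\eta/2$. Hence any $k>2\Delta/(\epsilon\eta)$ suffices, and $2\Delta/(\epsilon\eta)\le6\kappa^{3/4}+7\kappa^{9/8}$. ∎

**Remark 3.** On $\mathcal S_p(\Delta)$, the vector field is Lipschitz uniformly in $f$, so Euler's method approximates the flow uniformly over the class. Applying Theorem 4 with $\epsilon/2$ shows that $O(1+\Delta\epsilon^{-3/2})$ outputs can be achieved with finitely many gradient queries, by recording equally spaced iterates of clipped gradient descent with a small fixed step size.
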